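# Sharp bounds on the match surplus can be uncomputable when taste shock differences are symmetric and identically distributed

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study the one-to-one matching model with transferable utility, observed in one large market. Taste shock differences are assumed to be independent of types, symmetric about zero, and identically distributed. This is one of the specifications for which Gualdani and Sinha (2023) propose a linear program. I show that every effectively open subset of $(0,1)$ is the sharp identified set of a scalar parameter in a linear specification of the surplus, for some market with finitely many types and rational match frequencies. Hence membership in the identified set is undecidable, and a sharp bound can be an uncomputable number. Every algorithm that always returns valid bounds is uninformative in some market where the parameter is almost point identified. The markets have many types and some empty cells, and the shocks have densities but are not required to have full support.

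## 1 Introduction

A table of who marries whom identifies the gains from marriage once the distribution of unobserved tastes is fixed. Applied work usually fixes it by the Logit assumption. Partial identification replaces that assumption with qualitative restrictions and reports every surplus that remains compatible with the table.

Gualdani and Sinha (2023) develop this approach for one large market. Their restrictions include independence of the taste shock differences from types, symmetry of each difference, and equality of the marginal distributions of the differences. They test a candidate value by a finite linear program, and they divide the parameter space into finitely many classes on which that program does not change.

How far can such a method be taken? Can a finer grid, a nonlinear program, or any other finite computation deliver the sharp identified set under these three restrictions? If not, can it come within a guaranteed distance of the sharp bounds on a surplus parameter?

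The answer to both questions is no. Take any computer program that prints a finite or infinite list of rational open intervals in $(0,1)$. I construct a market and a surplus specification $\Phi^0+\theta\Phi^1$ for which the sharp identified set of $\theta$ is exactly the union of those intervals. It follows that there is a single market in which no algorithm decides whether a given surplus is compatible with the data. It also follows that any algorithm returning valid bounds reports the whole unit interval in some market where the identified set is $(0.499,0.501)$. In particular, the linear program of Gualdani and Sinha gives in general only an outer set under this specification, and no algorithm can make it sharp.

Two features of the model produce the result. First, the differences have equal distributions while also adding up along triples of alternatives. This lets a finite table impose recursions on their moments. Second, the division of the surplus between spouses is unobserved. It supplies a unit of measurement that can be arbitrarily small, so bounded shocks can represent arbitrarily large integers. Together, these features encode polynomial equations in integers.

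The result concerns the worst case: the construction uses many types and empty cells, and relies on shocks without full support being admissible.

Section 2 reviews related work and Section 3 sets out the model. Section 4 states the results, Section 5 concludes, and Appendix A contains the proofs.

## 2 Literature review

The separable matching model is due to Choo and Siow (2006). Galichon and Salanié (2022) reduce it to two multinomial choice models and identify the surplus when the shock distributions are known. Chiappori, Nguyen, and Salanié (2026) review later developments. The closest paper to this one is Gualdani and Sinha (2023), who build on the subdistribution method of Torgovitsky (2019). I use the numbering of their July 2022 version.

Many nonparametric discrete choice models reduce exactly to finite linear programs once the latent space is partitioned (Tebaldi, Torgovitsky, and Yang, 2023; Mbakop, 2023). The computational lower bounds that I know for such models are NP-hardness results for tests of random utility (Smeulders, Cherchye, and De Rock, 2021; Chang, Saito, and Zhu, 2026). Those problems can be solved by enumeration. I know of no earlier undecidability result for a separable matching model or a static additive random utility model.

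Outside econometrics, Wang and Navascués (2018) prove undecidability of exact optimisation over the marginals of translation-invariant distributions on the infinite square lattice. Hatami and Norine (2011) use Hilbert's tenth problem to prove undecidability of inequalities between graph densities. I start from the same problem, but the unknown here is the distribution of a finite-dimensional shock.

The proofs use several standard devices. These are randomised rounding with a common threshold (Bertsimas, Teo, and Vohra, 1999), Hoeffding's covariance identity (Lehmann, 1966), the one-dimensional Steinitz rearrangement, and the convex inversion of choice probabilities in Galichon and Salanié (2022). The uncomputable number in Corollary 1 is Specker's classical example.

## 3 The model

Men have types in a finite set $\mathcal X$ and women have types in $\mathcal Y=\{1,\dots,r\}$. Option $0$ is singlehood, and $\mathcal X_0=\mathcal X\cup\{0\}$, $\mathcal Y_0=\mathcal Y\cup\{0\}$.

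**Assumption 1** (*Large separable market*). There is a continuum of agents of each type. A man has shocks $\epsilon=(\epsilon_y)_{y\in\mathcal Y_0}$ and a woman has shocks $\eta=(\eta_x)_{x\in\mathcal X_0}$, absolutely continuous conditional on type. A couple of types $(x,y)$ produces $\Phi_{xy}+\epsilon_y+\eta_x$. Singles receive $\epsilon_0$ and $\eta_0$.

**Assumption 2** (*Nonparametric restrictions*). On each side of the market:

1. the vector of pairwise shock differences is independent of type;
2. each difference is symmetric about zero;
3. the differences are identically distributed.

These are Assumptions 5.1–5.3 of Gualdani and Sinha, which form specification [2] in their simulations. They hold in the Logit model. Parts 2 and 3 together say that $\epsilon_i-\epsilon_j$ has the same law for all ordered pairs $i\ne j$, and likewise for $\eta$. As in their linear program, full support is not imposed.

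## 4 Identification

### 4.1 Data and parameters of interest

A *market* consists of the type sets and the masses $\mu_{xy},\mu_{x0},\mu_{0y}$ of couples and singles. It is *rational* if these masses are rational. Let $p_{y|x}$ and $p_{x|y}$ be the implied choice probabilities of men and women.

Following Gualdani and Sinha, the sharp identified set $\Theta^*$ consists of the matrices $\Phi$ for which there are $U$, $V$, and shocks satisfying Assumptions 1 and 2, such that $U_{x0}=V_{0y}=0$ and

$$
\begin{aligned}
&p_{y|x}=\Pr\big(y=\arg\max_{j\in\mathcal Y_0}(U_{xj}+\epsilon_j)\big),\qquad
p_{x|y}=\Pr\big(x=\arg\max_{i\in\mathcal X_0}(V_{iy}+\eta_i)\big),\\
&U_{xy}+V_{xy}=\Phi_{xy}\quad\text{for all }(x,y)\in\mathcal X\times\mathcal Y.
\end{aligned}
$$

A *linear specification* is a pair of integer matrices $(\Phi^0,\Phi^1)$. The sharp identified set of its parameter is

$$
T^*=\{\theta\in\mathbb R:\Phi^0+\theta\Phi^1\in\Theta^*\}.
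$$

### 4.2 The extent of uncomputability

**Definition 1** (*Effectively open set*). A set $O\subseteq(0,1)$ is effectively open if it is the union of the open intervals with rational endpoints printed by some program. The program may run forever.

**Theorem 1** (*Universality*). Maintain Assumptions 1 and 2. From a program for an effectively open set $O\subseteq(0,1)$, one can compute a rational market and a linear specification such that $T^*=O$.

For every $\theta\in O$, the surplus $\Phi^0+\theta\Phi^1$ is interior to $\Theta^*$. It is rationalised by shocks with smooth, compactly supported densities, which are i.i.d. on the women's side.

**Corollary 1** (*No exact method*). Under Assumptions 1 and 2:

1. There is a rational market for which no algorithm decides, given a rational matrix $\Phi$, whether $\Phi\in\Theta^*$.
2. There are a rational market and a linear specification with $T^*=(0,\omega)$, where $\omega$ is not a computable real number.

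**Corollary 2** (*No guaranteed approximation*). Maintain Assumptions 1 and 2. Consider an algorithm whose input is a rational market and a linear specification. Suppose that, whenever $\emptyset\ne T^*\subseteq(0,1)$, it halts and returns rationals $\underline\theta,\overline\theta$ with $T^*\subseteq[\underline\theta,\overline\theta]$. Then, for every nonempty rational open interval $I\subseteq(0,1)$, there is an input with $T^*=I$ on which $\underline\theta\le0$ and $\overline\theta\ge1$.

The trivial algorithm that always returns $[0,1]$ therefore has the best possible worst-case error.

**Remark 1** (*The linear program*). The classes in Proposition 2 of Gualdani and Sinha are defined by finitely many linear comparisons. If their program were sharp under Assumption 2, as their Section 4.4.1 states, then $T^*$ would always be a finite union of intervals. Theorem 1 rules this out. The program imposes symmetry and equal marginals at finitely many points, which gives necessary conditions. It does not ensure that a single distribution satisfies these restrictions everywhere together with the adding-up identities.

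### 4.3 The construction

The proof passes through a system of restrictions on an auxiliary random vector $z=(z_a)$. It has finitely many coordinates, one of which is $z_0$. A *difference* is an expression $D=z_a-z_b$ with $a\ne b$. Lists of differences may contain repetitions.

**Definition 2** (*Dominance system*). A dominance system consists of:

- finitely many *bounds* $D<c$, with $c\in\{0,\pm1,\pm\theta\}$;
- one *separation* $D^-<h<D^+$;
- finitely many *relations* $A\preceq B$, between lists of differences of equal length.

A *solution at $\theta$* is a number $h>0$ and a bounded random vector $z$ such that the bounds and the separation hold almost surely and, for every relation,

$$
\sum_{D\in A}Ef(D)\le\sum_{D\in B}Ef(D)\quad\text{for all nondecreasing }f:\mathbb R\to\mathbb R. \tag{1}
$$

To obtain absolutely continuous shocks, we need solutions with some slack. Suppose $z$ is defined on finitely many equally likely states. An *entry* of a list is the value of one of its members in one state, counted with multiplicity.

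**Definition 3** (*Representation*). Let $K$ be a positive integer. A solution on finitely many equally likely states is *$K$-robust* if:

- $h\le1$, $z_0=0$, and $|z_a|\le K$ for all $a$;
- in every relation $A\preceq B$, the entries of $A$ can be paired with distinct, strictly larger entries of $B$.

A system *represents $O$ with range $K$* if it has a $K$-robust solution at every $\theta\in O$ and no solution at any real $\theta\notin O$.

**Proposition 1** (*From programs to systems*). From a program for an effectively open $O\subseteq(0,1)$, one can compute an integer $K$ and a dominance system that represents $O$ with range $K$.

The idea is to measure differences in units of $h$. The relations then implement Pascal's rule, which gives access to polynomial moments. The system requires a certain polynomial to have negative expectation, and this is possible only if a Diophantine equation has a solution.

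**Proposition 2** (*From systems to markets*). From $K$ and a dominance system that represents $O\subseteq(0,1)$ with range $K$, one can compute a rational market and a linear specification with all the properties in Theorem 1.

Here the coordinates of $z$ are given widely spaced offsets and assigned at random to the men's options. The data force every admissible shock distribution to have this form, whatever the division of the surplus. Equality of the marginals then yields (1). The number $h$ is one entry of $V$.

Theorem 1 follows from Propositions 1 and 2.

**Remark 2** (*One-sided choice*). Keep only the men's choice probabilities, and set $U_{xy}=\Phi^0_{xy}+\theta\Phi^1_{xy}-h\mathbf 1\{y=1\}$ with unknown $h>0$. The same proof shows that the identified set of $(\theta,h)$ projects onto $O$. So the conclusion also applies to multinomial choice with a two-parameter linear index.

### 4.4 Restrictions on the joint distribution

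The difficulty comes from restricting the marginals alone. For comparison, I record what the usual partitioning argument gives under weaker and under stronger assumptions.

**Proposition 3** (*Joint restrictions*). Keep Assumption 1 and part 1 of Assumption 2. On each side, either drop parts 2 and 3, or replace them with central symmetry of the shock vector, exchangeability, or both. Then, in every rational market, the identified set of $\Phi$ is a computable finite union of open polyhedral cones.

Exchangeability implies parts 2 and 3. Assumption 2 therefore lies between two specifications whose identified sets are computable.

## 5 Conclusions

When taste shock differences are independent of types, symmetric, and identically distributed, a finite marriage table can encode any effectively open identified set in $(0,1)$. No general algorithm computes the sharp set, and none guarantees useful accuracy for the parameter of a linear surplus specification. A general method must accept outer bounds or change the assumptions, for instance to those of Proposition 3.

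The theorem does not cover markets with few types, markets with no empty cells, or shocks required to have full support. It does not rule out approximating the projections of $\Theta^*$ when $\Phi$ is unrestricted. Nor does it concern the empirical application of Gualdani and Sinha, which uses other specifications.

## Appendix A: Proofs

Throughout, $\mathbb N$ includes $0$.

### A.1 Two lemmas

An *extended system* consists of bounds and finitely many constraints of the following kinds.

- **(C1)** An almost sure inequality $D<h$, or an almost sure inequality $D>h$.
- **(C2)** $\Pr(h\le D\le c)=0$, where $c\in\{1,\theta\}$.
- **(C3)** $A\preceq_hB$. The lists may have different lengths, and (1) is required only for nondecreasing $f$ that vanish on $(-\infty,h]$.
- **(C4)** $\sum_{D\in A}ED>0$.

Solutions and representation are defined as before. For (C3), robustness means that the entries of $A$ that are at least $h$ can be paired with distinct, strictly larger entries of $B$.

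**Lemma A.1** (*Removing the additional constraints*). An extended system that represents $O\subseteq(0,1)$ with range $K$ can be computably turned into a dominance system that represents $O$ with range $5K$.

*Proof.* When a new coordinate appears alone, it stands for its difference from $z_0$. Add coordinates $D^-,D^+,\bot,\top$ and the separation $D^-<h<D^+$. To extend a robust solution, set $D^\pm=h\pm\tau$, $\bot=-3K$ and $\top=3K$, with $\tau>0$ sufficiently small. We replace each constraint by conditions that imply it, and check that robust solutions extend.

(C1) Use $(D)\preceq(D^-)$ or $(D^+)\preceq(D)$. Taking $f=\mathbf 1\{\cdot\ge h\}$ or $f=\mathbf 1\{\cdot>h\}$ recovers the constraint. Robustness holds for small $\tau$.

(C2) Add coordinates $u,u'$, the bound $u'>c$, and the relations

$$(D,u)\preceq(D^-,\top),\qquad(\bot,u')\preceq(D,u).$$

These give

$$\Pr(D\ge h)+\Pr(u\ge h)\le1\le\Pr(D>c)+\Pr(u>c).$$

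This implies (C2) if $h\le c$, and (C2) is vacuous otherwise. To extend a robust solution, set $u'=c+\tau$, and set $u=2$ when $D<h$ and $u=0$ otherwise. In each state, one of $D,u$ is below $h$ and the other is above $c$. This gives both pairings.

(C3) Append $|B|$ copies of $\bot$ to $A$ and $|A|$ copies of $D^-$ to $B$, and impose $\preceq$. This implies (C3), because the relevant $f$ are nonnegative and vanish at $D^-$. In a robust solution, pair the entries of $A$ below $h$ with entries of $D^-$. Pair the entries of $\bot$ with whatever remains.

(C4) Add a coordinate $u$ with the bound $u>0$, and append $-u$ to $A$. For each member $z_{a_t}-z_{b_t}$ of the enlarged list, add a coordinate $w_t$. Impose

$$(z_{b_t}-w_t)_t\preceq(z_{a_t}-w_t)_t.$$

Taking $f$ to be the identity gives $\sum_{D\in A}ED\ge Eu>0$.

To extend a robust solution, set $u=\tau$. The entries $e_1,\dots,e_J$ of the enlarged list then have mean $\bar e>0$. Order them so that all partial sums $s_j=\sum_{i\le j}(e_i-\bar e)$ lie in $[-4K,4K]$. To do so, take a nonpositive increment when the current sum is nonnegative, and a nonnegative one otherwise. Such an increment is always available because $s_J=0$.

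At the $j$th entry, choose $w_t$ so that $z_{b_t}-w_t=s_{j-1}$. Then $z_{a_t}-w_t=s_j+\bar e$ and $|w_t|\le5K$. Since $s_0=s_J$, the entries on the right are those on the left increased by $\bar e$. ∎

**Lemma A.2** (*Polynomials in differences*). Let $P\in\mathbb Z[n_1,\dots,n_m]$ be nonzero, with $P(0)=0$. One can compute a positive integer $C$, a set of coordinates containing $z_0,\dots,z_m$, a cone $\mathcal C$, and a function

$$
q(z)=\sum_{k=1}^d\Bigg[\sum_{D\in I_k}\binom Dk-\sum_{D\in J_k}\binom Dk\Bigg],
$$

where $I_k,J_k$ are lists of differences, with the following properties.

1. The cone is defined by inequalities $z_a\le z_b$ that can all hold strictly at once. On $\mathcal C$, each $z_j-z_0$ with $1\le j\le m$ and each difference in $q$ is nonnegative.
2. If $z\in\mathcal C$ is an integer vector and $q(z)<0$, then $P(z_1-z_0,\dots,z_m-z_0)<0$.
3. If $n\in\mathbb N^m$ and $P(n)<0$, there is an integer $z\in\mathcal C$ with $q(z)<0$, $z_0=0$, $z_j=n_j$ for $1\le j\le m$, and $\max_a|z_a|\le C\max_jn_j$.

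*Proof.* Let $g=\deg P$. Apply the polarisation identity

$$k!\,t_1\cdots t_k=\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\Big(\sum_{i\in S}t_i\Big)^k$$

to each monomial. This gives $g!\,P(n)=\sum_{\lambda\in\Lambda}\phi_\lambda(\lambda(n))$. Here $\Lambda$ is a finite set of nonzero linear forms with coefficients in $\mathbb N$. Each $\phi_\lambda$ is an integer polynomial of degree at most $g$ with no constant term.

Enlarge $\Lambda$, with $\phi_\lambda=0$ for new members, so that it contains $n_1,\dots,n_m$ and each other member has a chosen decomposition $\lambda=\lambda'+\lambda''$ within $\Lambda$.

Introduce coordinates $z_0\le z_\lambda\le z_*$, where $z_j$ is the coordinate of the form $n_j$. For each decomposition, add four coordinates $a,a'\le z_0$ and $b,b'\ge z_*$, and form the triples

$$(a,z_0,b),\quad(a',z_{\lambda'},b),\quad(a',z_\lambda,b'),\quad(a,z_{\lambda''},b').$$

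If the middle element of each triple is the midpoint of the other two, then $z_0+z_\lambda=z_{\lambda'}+z_{\lambda''}$, as in Varignon's parallelogram. To each triple $(\alpha,\beta,\gamma)$ attach the penalty

$$
\begin{aligned}
\psi&=2^{g+1}\big[(\beta-\alpha)^{g+2}+(\gamma-\beta)^{g+2}\big]-(\gamma-\alpha)^{g+2}\\
&=\sum_{1\le j\le (g+2)/2}\binom{g+2}{2j}(\gamma-\alpha)^{g+2-2j}(2\beta-\alpha-\gamma)^{2j}.
\end{aligned}
$$

At an integer point of $\mathcal C$, the penalty is zero if $\beta$ is the midpoint. Otherwise it is at least $(z_*-z_0)^g$.

Let $C'$ be the sum of the absolute values of all coefficients of the $\phi_\lambda$, and put

$$q=\sum_\lambda\phi_\lambda(z_\lambda-z_0)+C'\sum\psi.$$

An integer polynomial without constant term is an integer combination of the $\binom tk$ with $k\ge1$. So $q$ has the stated form, with $d=g+2$, and property 1 holds.

At integer points of $\mathcal C$, the first sum is at least $-C'(z_*-z_0)^g$. Hence $q<0$ forces every midpoint condition. With $n_j=z_j-z_0$, induction then gives $z_\lambda-z_0=\lambda(n)$, so $q=g!\,P(n)$. This proves property 2.

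For property 3, take $z_0=0$, $z_\lambda=\lambda(n)$ and $z_*=M=\max_\lambda\lambda(n)$. For each decomposition take

$$a=-2M,\quad b=2M,\quad a'=2z_{\lambda'}-2M,\quad b'=2M+2z_{\lambda''}.$$

All midpoint conditions hold. We can take $C$ to be twice the largest coefficient sum of a form in $\Lambda$. ∎

### A.2 Proof of Proposition 1

Step 1 describes $O$ by a polynomial, and Step 2 defines an extended system. Steps 3 and 4 show that this system represents $O$.

**Step 1: A polynomial for $O$.** We use the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993). It states that, from a program enumerating $E\subseteq\mathbb N^3$, one can compute an integer polynomial $Q_0$ such that $e\in E$ if and only if $Q_0(e,w)=0$ for some tuple $w$ of natural numbers.

Let $E$ consist of the triples $(\alpha,\beta,\gamma)$, with $\gamma\ge1$, such that the program prints $(\alpha/\gamma,\beta/\gamma)$. Consider the conditions

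$$
\begin{gathered}
Q_0(\alpha,\beta,\gamma,w)=0,\qquad n_2\ge2,\qquad n_4\ge2,\\
\alpha(n_4+1)\le\gamma(n_1-1),\qquad\gamma(n_2+1)\le\beta(n_3-1).
\end{gathered}\tag{A.1}
$$

By Lagrange's theorem, each inequality can be written as an equation whose slack is a sum of four squares of new variables. Let $Q$ be the sum of the squared residuals of the five equations. Put $P=n_5(Q-1)$, where $n_5$ is one more variable.

List all the variables as $n_1,\dots,n_m$. Then $P(0)=0$. On $\mathbb N^m$, we have $P<0$ exactly when $n_5\ge1$ and $Q=0$. Apply Lemma A.2 to $P$.

**Step 2: The system.** Impose the inequalities defining $\mathcal C$ strictly, together with

$$
z_1-z_0<\theta,\quad\Pr(h\le z_2-z_0\le\theta)=0,\quad z_3-z_0<1,\quad\Pr(h\le z_4-z_0\le1)=0.\tag{A.2}
$$

For $k=2,\dots,d$, add coordinates $u_k,v_k,u'_k,v'_k$, measured from $z_0$, with

$$u_k>0,\qquad v_k-u_k<h,\qquad v'_k-u'_k>h.\tag{A.3}$$

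For $k=1,\dots,d$, define the lists

$$A_k=(I_k,u_k,v'_k,u_{k+1}),\qquad B_k=(J_k,v_k,u'_k,u'_{k+1}),$$

omitting the new symbols whose index is outside $\{2,\dots,d\}$. Impose

$$A_k\preceq_hB_k\quad(k\ge2),\qquad\sum_{D\in A_1}ED<\sum_{D\in B_1}ED.\tag{A.4}$$

The last condition is of type (C4).

On the integers, let $f_1(t)=t$ and $f_k(t)=\binom{\max(t,0)}k$ for $k\ge2$. These functions are nondecreasing. For $k\ge2$, they satisfy $f_k(t+1)\ge f_k(t)+f_{k-1}(t)$, with equality when $t\ge0$.

Write $S_k=\sum_{D\in A_k}f_k(D)-\sum_{D\in B_k}f_k(D)$. At integer points whose original coordinates lie in $\mathcal C$,

$$
\sum_{k=1}^dS_k=q+\sum_{k=2}^d\big[f_k(u_k)+f_{k-1}(u_k)-f_k(v_k)\big]+\sum_{k=2}^d\big[f_k(v'_k)-f_k(u'_k)-f_{k-1}(u'_k)\big].\tag{A.5}
$$

**Step 3: A solution implies $\theta\in O$.** Take a solution $(h,z)$. Let $\xi$ be uniform on $[0,1)$ and independent of $z$, and put $N_a=\lfloor z_a/h+\xi\rfloor$.

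Given $z$, the difference $N_a-N_b$ is the floor or the ceiling of $(z_a-z_b)/h$, and has that number as its mean. Therefore

$$E[f_k(N_a-N_b)\mid z]=\hat f_k\big((z_a-z_b)/h\big),$$

where $\hat f_k$ is the piecewise linear interpolation of $f_k$. For $k\ge2$, it is nondecreasing and vanishes on $(-\infty,1]$. Thus (A.4) gives $ES_k(N)\le0$ for $k\ge2$, and $ES_1(N)<0$.

The rounded vector satisfies the inequalities of $\mathcal C$. By (A.3), it also satisfies $u_k\ge0$, $v_k\le u_k+1$ and $v'_k\ge u'_k+1$. Every bracket in (A.5) is therefore nonnegative, and $Eq(N)<0$.

By Lemma A.2, with positive probability the numbers $n_j=N_j-N_0$ satisfy (A.1). On that event, $n_2,n_4\ge2$ imply that $z_2-z_0$ and $z_4-z_0$ exceed $h$. Hence (A.2) gives

$$n_1-1<\theta/h<n_2+1,\qquad n_3-1<1/h<n_4+1.$$

Combining these with (A.1),

$$\frac\alpha h\le\alpha(n_4+1)\le\gamma(n_1-1)<\frac{\gamma\theta}h<\gamma(n_2+1)\le\beta(n_3-1)\le\frac\beta h.$$

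So $\theta\in(\alpha/\gamma,\beta/\gamma)\subseteq O$.

**Step 4: A robust solution at $\theta\in O$.** Fix $(\alpha,\beta,\gamma)\in E$ with $\alpha/\gamma<\theta<\beta/\gamma$, and a witness $w$. For small $h$, take

$$n_1=\lfloor\theta/h\rfloor-1,\quad n_2=\lceil\theta/h\rceil+1,\quad n_3=\lfloor1/h\rfloor-1,\quad n_4=\lceil1/h\rceil+1,\quad n_5=1.$$

Then (A.1) holds, and the variables in the sums of four squares are $O(h^{-1/2})$. Fix $h\le1$ so small that all variables lie in $[0,2/h]$. Lemma A.2 gives an integer $z^*\in\mathcal C$ with $q(z^*)<0$ and $|z^*_a|\le2C/h$.

For the rest of this step, measure all coordinates in units of $h$. Let $\zeta$ satisfy the inequalities of $\mathcal C$ strictly, with $\zeta_0=0$, and let $\delta>0$ be small. Take $T$ equally likely states. Set the coordinates of Lemma A.2 to $z^*+\delta\zeta$ in the first state and to $\delta\zeta$ in the others. The strict order constraints and (A.2) hold.

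Initially give the other coordinates, in every state, the *idle* values

$$u_k=v_k=\delta,\qquad u'_k=-2\delta,\qquad v'_k=1-\delta.$$

The *nominal value* of an entry is its limit as $\delta\to0$. It will always be in $\mathbb N$. For $k=d,d-1,\dots,2$ in turn, repeat the following operations for as long as one applies.

- Suppose $A_k$ has an unpaired entry $e$ of positive nominal value that is not an entry of $v'_k$. In a state where $(u_k,v_k)$ is idle, reset $v_k=e+\delta$ and $u_k=\max(e,1)-1+2\delta$. Pair $e$ with this entry of $v_k$.
- Suppose $B_k$ has an unpaired entry $e$ of positive nominal value. In a state where $(u'_k,v'_k)$ is idle, reset $v'_k=e-\delta$ and $u'_k=e-1-2\delta$. Pair this entry of $v'_k$ with $e$.

Each operation preserves (A.3), changes no paired entry, and affects only the lists with indices $k$ and $k-1$. At index $k$, it disposes of one entry and creates one unpaired entry whose nominal value is smaller by one. The procedure therefore ends. The number of operations depends only on $z^*$, so we can choose $T$ large enough that idle states are always available.

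At the end, each paired entry of $A_k$ is strictly below its partner, and each unpaired entry of $A_k$ is below $1$. Thus $A_k\preceq_hB_k$ holds robustly for $k\ge2$.

Now evaluate (A.5) at the nominal values and sum over states. Every bracket vanishes. For $k\ge2$, the sum of $S_k$ also vanishes, because paired entries cancel and unpaired entries have nominal value $0$ or $1$. Since $q(0)=0$, the sum of $S_1$ equals $q(z^*)<0$. By continuity, the last condition of (A.4) holds for small $\delta$.

In the original units, all coordinates are at most $5C$ in absolute value. The extended system therefore represents $O$ with range $5C$, and Lemma A.1 completes the proof. ∎

### A.3 Proof of Proposition 2

Steps 1–3 construct the market. Step 4 shows that $O\subseteq T^*$, and Steps 5–7 show the converse. Let the relations be $A_k\preceq B_k$ for $k=1,\dots,\kappa$, and put $R=5K$.

**Step 1: Points and offsets.** Call the indices of the coordinates *free points*. For each occurrence $t$ of a difference $z_a-z_b$ in a list, add a *triangle* of three new points $t_0,t_1,t_2$. Add the bounds

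$$
z_{t_1}>z_a,\ \ z_{t_0}<z_b\quad\text{if }t\in A_k;\qquad z_{t_1}<z_a,\ \ z_{t_0}>z_b\quad\text{if }t\in B_k.\tag{A.6}
$$

Write $D_t=z_{t_1}-z_{t_0}$. Add unconstrained free points until the total number of points is $n=3^m$ and $n-1$ exceeds the square of the number of triangle points. Every bound involves a free point, and so do $D^-$ and $D^+$.

Number the free points and triangles $g=1,2,\dots$. Put $M_g=6R\cdot10^{\kappa+1+g}$ and $\ell_k=6R\cdot10^k$. A free point $a$ with number $g$ has *offset* $L_a=M_g$. A triangle with number $g$ that belongs to relation $k$ has offsets

$$(L_{t_0},L_{t_1},L_{t_2})=(M_g,\ M_g+\ell_k,\ M_g+3\ell_k).$$

The numbers $M_g-M_{g'}$, for $g\ne g'$, are distinct nonzero multiples of $100\ell_\kappa$. Hence the offsets are distinct, and:

- **(L1)** If $a\ne b$ and one of them is free, no other ordered pair has offset difference $L_a-L_b$.
- **(L2)** $L_a-L_b=\ell_k$ exactly when $(a,b)=(t_1,t_0)$ for some $t$ in $A_k$ or $B_k$.

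**Step 2: Shocks with equal marginals.** Set $r=n-1$, and fix an identification of $\mathcal Y_0$ with the vector space $\mathbb F_3^m$. Subtraction of options refers to this space, while their order remains that of $0,1,\dots,r$. Choose a set $S$ containing exactly one of $s,-s$ for each nonzero vector $s$.

Group the free points into triples. A *placement* is a bijection $\sigma$ from points to options such that, for some $s\in S$:

- each triangle and each free triple is mapped onto a line with direction $s$;
- $\sigma(t_1)-\sigma(t_0)$ equals $s$ for $t\in A_k$ and $-s$ for $t\in B_k$, for all $k$.

In a placement, $\sigma(t_2)-\sigma(t_1)$ and $\sigma(t_0)-\sigma(t_2)$ both equal $\sigma(t_1)-\sigma(t_0)$.

Let $z$ be a random vector indexed by all the points, such that $z_{t_2}=z_{t_0}$ for every triangle and

$$\sum_{t\in A_k}\operatorname{law}(D_t)=\sum_{t\in B_k}\operatorname{law}(D_t)\quad\text{for all }k.\tag{A.7}$$

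Draw a placement $\sigma$ uniformly and independently of $z$, and set

$$\epsilon_{\sigma(a)}=L_a+z_a.\tag{A.8}$$

We claim that all differences $\epsilon_i-\epsilon_j$, $i\ne j$, have the same law.

The direction $s$ is uniform on $S$. Given $s$, two points from different triples or triangles go to a uniform ordered pair of distinct options whose difference is not $\pm s$. Two points from the same free triple go to a uniform ordered pair with difference $\pm s$. In both cases, averaging over $s$ gives a uniform ordered pair of distinct options.

Each of $(t_1,t_0)$, $(t_2,t_1)$ and $(t_0,t_2)$ goes to a uniform pair with difference in $S$ if $t\in A_k$, and in $-S$ if $t\in B_k$.

For $t$ in relation $k$, let $\pi_t$ be the sum of the laws of $\ell_k+D_t$, $2\ell_k-D_t$ and $-3\ell_k$. Let $\check\pi_t$ be its reflection about zero. For $i-j\in S$,

$$
n(n-1)\operatorname{law}(\epsilon_i-\epsilon_j)=\sum_{(a,b)}\operatorname{law}(L_a+z_a-L_b-z_b)+2\sum_k\Big(\sum_{t\in A_k}\pi_t+\sum_{t\in B_k}\check\pi_t\Big).
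$$

The first sum runs over ordered pairs of distinct points that do not lie in a common triangle. The right side does not depend on $(i,j)$, and it is symmetric by (A.7). This proves the claim.

The vector $z=0$ satisfies (A.7), since $|A_k|=|B_k|$. Let $\bar\epsilon$ be the corresponding shock and $\nu$ the law of its differences. The support $\mathcal L$ of $\nu$ consists of all $L_a-L_b$ with $a\ne b$. These are nonzero multiples of $6R$.

**Step 3: The market.** Each male type $x$ has a *menu* of options, outside which $p_{y|x}=0$. Use the convention $\Phi_{x0}=V_{x0}=0$. There are three kinds of type.

- **(T1)** There is a type for each pair $(\ell,c)$ with $\ell\in\mathcal L$ and $c=R$. There is also one for each bound $z_a-z_b<c$, including (A.6), with $\ell=L_a-L_b$. The menu is $\{0,2\}$, and
$$\Phi_{x2}=-\ell-c,\qquad p_{2|x}=\nu\big((\ell,\infty)\big).$$

- **(T2)** There is a type for each triple of options $i<j<y$ and each $\ell,\ell'\in\mathcal L$. The menu is $\{i,j,y\}$, and
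$$\Phi_{xy}-\Phi_{xi}=\ell+2R,\qquad\Phi_{xy}-\Phi_{xj}=\ell'+4R.$$
The choice probabilities are those of maximising $\Phi_{x\cdot}+\bar\epsilon$ over the menu. Reducing modulo $6R$ shows that every comparison has a margin of at least $2R$.

- **(T3)** There are two types $x^+,x^-$ with menu $\{0,1\}$. Let $\ell^\pm$ be the offset differences of the pairs of points defining $D^\pm$. Set
$$\Phi_{x^\pm1}=-\ell^\pm,\qquad p_{1|x^+}=\nu\big([\ell^+,\infty)\big),\qquad p_{1|x^-}=\nu\big((\ell^-,\infty)\big).$$

Complete each row with integers so that, for all $\theta\in[0,1]$, every option off the menu is worse than every option on it by at least $\max\mathcal L+3R$. If $0$ is off the menu, do this by raising the menu entries by a common integer. The result has the form $\Phi=\Phi^0+\theta\Phi^1$ with integer matrices. The probabilities are rational and do not depend on $\theta$.

Give mass one to each male type other than $x^+$. Set $\mu_{01}=0$, and give $x^+$ an integer mass so large that $p_{x^+|1}>1/2$. This is possible because $p_{1|x^+}>0$. Then choose integers $\mu_{02},\mu_{03},\dots$ successively, so large that for every $y\ge2$,

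$$p_{0|y}>\tfrac12,\qquad p_{0|y}+p_{x|j}>1\quad\text{whenever }1\le j<y\text{ and }\mu_{xj}>0.\tag{A.9}$$

Normalising total mass to one gives a rational market.

**Step 4: Every $\theta\in O$ is compatible with the data.** Take a $K$-robust solution, and extend it to the new points as follows.

Consider paired entries $e<e'$ of $A_k$ and $B_k$, and put $\tau=(e'-e)/4\le K$. For the member $t$ and the state that give $e$, set $z_{t_1}=z_a+\tau$ and $z_{t_0}=z_b-\tau$. For those that give $e'$, do the same with $-\tau$. Both values of $D_t$ equal $(e+e')/2$.

Set $z_{t_2}=z_{t_0}$, and set the added free coordinates to zero. Then (A.6) and (A.7) hold, and all coordinates lie in $[-2K,2K]$.

Define the men's shocks by (A.8), plus independent i.i.d. noise with a smooth density supported in $[-\delta,\delta]$. Let the women's shocks be i.i.d. with that same density. By Step 2, Assumptions 1 and 2 hold.

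For each female type $y$, consider the differentiable convex function

$$v\mapsto E\max_{x\in\mathcal X_0}(v_x+\eta_x)-\sum_{x\in\mathcal X_0}p_{x|y}v_x.$$

It is unchanged when a constant is added to $v$. If $\max_xv_x=0$, raising every coordinate below $-2\delta$ to $-2\delta$ does not increase it. So it has a global minimiser in $[-2\delta,0]^{\mathcal X_0}$. The first-order condition says that this minimiser generates the probabilities $p_{x|y}$.

Put $V_{xy}=v_x-v_0$. For $y=1$, add $h$ to every $V_{x1}$ with $x\in\mathcal X$. This changes no choice probability, because $p_{0|1}=0$. Thus the women's data are matched, with

$$V_{xy}=h\mathbf 1\{y=1\}+O(\delta).$$

Set $U=\Phi-V$ and take $\delta$ small. No man chooses an option off his menu. The comparisons in (T2) move by at most $4K+1+O(\delta)<2R$, so their outcomes do not change.

A type in (T1) marries when $\epsilon_2-\epsilon_0>\ell+c+O(\delta)$. He does so if the offset difference at options $(2,0)$ exceeds $\ell$, and does not if it is below $\ell$. Suppose it equals $\ell$. If $c=R$, he stays single because differences of $z$ are at most $4K<R$. If his type comes from a bound, he stays single by (L1) and the strictness of that bound. So he marries with probability $\nu((\ell,\infty))$.

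The same reasoning, with $D^-<h<D^+$, gives the probabilities in (T3). Hence $\theta\in T^*$.

The men's choices have margins bounded away from zero. The same shocks and the same $V$ therefore rationalise every nearby surplus, so $\Phi$ is interior to $\Theta^*$.

**Step 5: Restrictions on transfers and marginals.** Now take any real $\theta\in T^*$, rationalised by $U,V,\epsilon,\eta$.

If an option is chosen with probability above $1/2$, symmetry of the differences implies that it has the strictly largest systematic utility. Hence $V_{xy}<0$ for all $x\in\mathcal X$ and $y\ge2$, and

$$h:=V_{x^+1}>0,\qquad V_{x^-1}\le h.\tag{A.10}$$

Let $1\le j<y$ and $\mu_{xj}>0$. The law of the shock differences is common to all female types. By (A.9), there is a shock at which type $j$ chooses $x$ and type $y$ stays single. At that shock, $V_{xj}\ge\eta_0-\eta_x\ge V_{xy}$. Including the case $j=0$, we obtain

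$$U_{xy}-U_{xj}\ge\Phi_{xy}-\Phi_{xj}\quad\text{whenever }y\ge2,\ j<y,\ p_{j|x}>0.\tag{A.11}$$

The rest of the proof uses the women's side only through (A.10) and (A.11).

Take a type in (T1) or (T2), and let $y$ be the largest option on its menu. Almost surely, the chosen option is one with positive choice probability. Therefore (A.11) gives

$$\Pr\big(y\text{ uniquely maximises }\Phi_{x\cdot}+\epsilon\text{ over the menu}\big)\le p_{y|x}.\tag{A.12}$$

Let $\Delta$ denote any difference $\epsilon_i-\epsilon_j$ with $i\neq j$. All of them have the same symmetric, atomless law. For each pair $(\ell,c)$ in (T1), inequality (A.12) reads

$$\Pr(\Delta>\ell+c)\le\nu\big((\ell,\infty)\big).\tag{A.13}$$

Use this with $c=R$ at both $\ell$ and $-\ell$. By symmetry, $\Pr(|\Delta-\ell|\le R)\ge\nu(\{\ell\})$. These events are disjoint and the lower bounds sum to one, so equality holds throughout. Writing $[\Delta]$ for the nearest multiple of $6R$, we conclude that $[\Delta]$ has law $\nu$ and that $|\Delta-[\Delta]|\le R$ almost surely.

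Next, for any real $c$, inequality (A.13) implies that almost surely

$$[\Delta]=\ell\ \Longrightarrow\ \Delta<\ell+c.\tag{A.14}$$

For $c\ge R$ this is immediate. For $c<R$, the event in (A.13) contains $\{[\Delta]>\ell\}$, which already has probability $\nu((\ell,\infty))$.

Types $x^\pm$ choose only options $0$ and $1$, so $p_{1|x^\pm}=\Pr(\Delta>\ell^\pm+V_{x^\pm1})$. By (A.10), the pair $(\ell^-,h)$ satisfies (A.13), and hence (A.14). Since $h>0$, the event $\{\Delta>\ell^++h\}$ is contained in $\{[\Delta]\ge\ell^+\}$, and the two have equal probability. Thus, almost surely,

$$[\Delta]=\ell^-\Rightarrow\Delta<\ell^-+h,\qquad[\Delta]=\ell^+\Rightarrow\Delta>\ell^++h.\tag{A.15}$$

**Step 6: Recovering the arrangement of the offsets.** Put $\hat\epsilon_i=[\epsilon_i-\epsilon_0]$. Three rounding errors sum to less than $6R$ in absolute value, so $[\epsilon_i-\epsilon_j]=\hat\epsilon_i-\hat\epsilon_j$ almost surely.

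Fix $i<j<y$. Let $(X,Y)=(\hat\epsilon_i-\hat\epsilon_y,\hat\epsilon_j-\hat\epsilon_y)$, and define $(\bar X,\bar Y)$ from $\bar\epsilon$ in the same way. By (A.12) for (T2),

$$\Pr(X\le\ell,Y\le\ell')\le\Pr(\bar X\le\ell,\bar Y\le\ell').$$

This holds for all $\ell,\ell'\in\mathcal L$, and hence for all real arguments.

The variables $X,Y,X-Y$ and their barred versions all have law $\nu$. So the two pairs have the same marginals and the same covariance. Hoeffding's identity states that, for bounded random variables,

$$\operatorname{Cov}(X,Y)=\iint\big[\Pr(X\le s,Y\le t)-\Pr(X\le s)\Pr(Y\le t)\big]\,ds\,dt.$$

The two joint distribution functions are ordered, and their difference integrates to zero. By right-continuity, they coincide.

Consequently, almost surely, the following holds for every three options: some placement produces on them the same offset differences as $\hat\epsilon$. Say that this placement *agrees* on those options, and fix a realisation with this property.

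The $n-1$ numbers $\hat\epsilon_j-\hat\epsilon_0$, $j\ne0$, lie in $\mathcal L$. They are distinct because $0\notin\mathcal L$. By the choice of $n$, one of them is not an offset difference of two triangle points. Fix its index $j$. By (L1), it equals $L_a-L_b$ for a unique pair $(a,b)$.

A placement that agrees on $\{0,j,i\}$ must then send $b$ to option $0$. So $\hat\epsilon_i-\hat\epsilon_0+L_b$ is an offset, for every $i$. These $n$ numbers are distinct, and therefore exhaust the offsets. We obtain a unique bijection $\sigma$ from points to options with

$$\hat\epsilon_{\sigma(a)}-\hat\epsilon_{\sigma(b)}=L_a-L_b\quad\text{for all points }a,b.$$

Take a triangle $t$ and a free point $a$. By (L1), a placement that agrees on $\{\sigma(a),\sigma(t_0),\sigma(t_1)\}$ coincides with $\sigma$ at $t_0$ and $t_1$. Hence

$$\sigma(t_1)-\sigma(t_0)\in S\ \text{ for }t\in A_k,\qquad\sigma(t_1)-\sigma(t_0)\in-S\ \text{ for }t\in B_k.\tag{A.16}$$

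**Step 7: Recovering a solution.** Define

$$z_a=(\epsilon_{\sigma(a)}-L_a)-(\epsilon_{\sigma(0)}-L_0).$$

Then $|z_a|\le R$. The implications (A.14) and (A.15) hold almost surely for all pairs of options at once. So $z$ satisfies every bound, including (A.6), and the separation.

Let $f$ be nondecreasing, and put $F_{ij}=f(\epsilon_i-\epsilon_j-\ell_k)\mathbf 1\{[\epsilon_i-\epsilon_j]=\ell_k\}$. By (L2) and (A.16),

$$\sum_{i-j\in S}F_{ij}=\sum_{t\in A_k}f(D_t),\qquad\sum_{i-j\in-S}F_{ij}=\sum_{t\in B_k}f(D_t).$$

The two left sides have the same number of terms, and all these terms have the same expectation. Together with (A.6), this gives

$$\sum_{D\in A_k}Ef(D)\le\sum_{t\in A_k}Ef(D_t)=\sum_{t\in B_k}Ef(D_t)\le\sum_{D\in B_k}Ef(D).$$

The system thus has a solution at $\theta$, so $\theta\in O$. ∎

### A.4 Proof of Corollaries 1 and 2

Let $H\subseteq\{1,2,\dots\}$ be the set of indices of halting Turing machines. It can be enumerated but not decided.

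For part 1 of Corollary 1, apply Theorem 1 to $O=\bigcup_{k\in H}(1/(k+1),1/k)$. Then $\Phi^0+\frac2{2k+1}\Phi^1\in\Theta^*$ if and only if $k\in H$.

For part 2, let $\omega=\sum_{k\in H}4^{-k}$. Enumerating $H$ gives rational partial sums that increase to $\omega$, so $(0,\omega)$ is effectively open. The base-four digits of $\omega$ are all $0$ or $1$. Arbitrarily accurate approximations would therefore reveal them and decide $H$.

For Corollary 2, consider the program that prints $I$, runs machine $k$, and prints $(0,1)$ if that machine halts. Theorem 1 turns it into an input with $T^*=(0,1)$ if $k\in H$, and $T^*=I$ otherwise. For $k\in H$, the algorithm's interval must contain $[0,1]$. If this never happened for $k\notin H$, the algorithm would decide $H$. ∎

### A.5 Proof of Proposition 3

On the men's side, the restriction is invariance of the law of $\epsilon$ under a finite group $\Gamma$ of signed permutation matrices, possibly trivial.

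Call $e\in\mathbb R^{r+1}$ *generic* for $U$ if $U_{x\cdot}+\gamma e$ has a unique largest coordinate for every $x$ and every $\gamma\in\Gamma$. The list of these maximisers is its *pattern*. Each pattern $\tau$ gives a matrix $P^\tau$ of choice frequencies, obtained by averaging over $\Gamma$.

An absolutely continuous invariant law generates a convex combination of the matrices $P^\tau$ whose patterns occur at $U$. Conversely, every such combination is obtained by placing mass on small balls around generic points and averaging over $\Gamma$.

For each $\tau$, the pairs $(U,e)$ with that pattern solve finitely many strict homogeneous linear inequalities with integer coefficients. By Fourier–Motzkin elimination, the set of $U$ at which $\tau$ occurs is a computable open polyhedral cone.

Enumerate the families of patterns whose matrices have the data in their convex hull. For each family, intersect the corresponding cones. The union of these intersections is the identified set of $U$. The same argument applies to $V$. One more elimination, using $\Phi=U+V$, gives the result. ∎
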